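\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tO}{\widetilde O}
\newcommand{\Bin}{\operatorname{Bin}}
\title{Fourth-Root Junta Testing for Aperiodic\\Hidden-Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study adaptive two-sided testing of $k$-juntas under the promise that
$f(x)=\phi(\sum_{i\in S}x_i)$, where neither the set $S$ nor the profile
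$\phi$ is known. Zhang tests this class with $O(k\log^2k/\epsilon)$
queries, and parities require $\Omega(k\log k)$. We show that the cost is
much smaller away from periodic profiles. Let $p\le\sqrt k$, and suppose
that $f$ is at constant uniform distance from every symmetric function on
$S$ whose profile has period at most $p$. Then $\tO(k/p^2+k^{3/4}/p)$
membership queries decide whether $|S|\le k$. This gives a
distribution-free tester whose cost on such inputs is independent of
$\epsilon$ and of the dimension. At distance $1/4$ the bound is optimal up
to logarithmic factors for $p\le k^{1/4}$. For a uniformly random
$S\subseteq[2k]$ and a uniformly random profile, we determine the query
complexity to be $k^{1/4\pm o(1)}$. The lower bound follows from an
$N^{1/2-o(1)}$ average-case bound for computing the majority of $N$ bits
by linear equality tests with polynomially bounded integer coefficients.
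\end{abstract}

\section{Introduction}
A $k$-junta is a function $f:\{0,1\}^n\to\{0,1\}$ with at most $k$
relevant variables. A distribution-free tester queries $f$, samples an
unknown distribution $\D$, and must tell $k$-juntas from functions at
$\D$-distance at least $\epsilon$ from all of them. We consider inputs
that are \emph{hidden symmetric}:
\[
 f(x)=\phi\Bigl(\sum_{i\in S}x_i\Bigr),\qquad S\subseteq[n],\quad s=|S|.
\]
The tester knows neither $S$ nor the \emph{profile}
$\phi:\{0,\ldots,s\}\to\{0,1\}$. When $\phi$ is nonconstant, $S$ is
exactly the set of relevant variables.

Fischer, Kindler, Ron, Safra, and Samorodnitsky~\cite{fkrss} showed that
juntas can be tested at a cost independent of $n$. Under the uniform
distribution, Blais~\cite{blais} reached $O(k\log k+k/\epsilon)$ queries
and Sa\u{g}lam~\cite{saglam} proved that $\Omega(k\log k)$ are necessary.
For arbitrary $\D$, Liu, Chen, Servedio, Sheng, and Xie~\cite{liu} gave a
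one-sided tester with $\tO(k^2)/\epsilon$ queries, and
Bshouty~\cite{bshouty} gave a two-sided one with
$O((k/\epsilon)\log(k/\epsilon))$. Zhang~\cite[Theorem 2]{zhang} singled
out hidden-symmetric inputs and tested them with one-sided error and
$O(k\log^2(k+1)/\epsilon)$ queries.

Zhang's tester finds the relevant variables one block at a time, so it
spends more than $k$ queries before it rejects. Under symmetry these
variables are interchangeable, and only their number matters. We ask
whether they can be counted without being found. For parities no saving is
possible, since they are the hard instances in~\cite{saglam}. It turns out
that they are exceptional.

\subsection{Our Main Results}
Throughout, $k$ is sufficiently large, and samples are counted as queries.
In this section $\tO$ and $\widetilde\Omega$ hide powers of $\log k$. Our
first theorem gives the exponent for a typical input.

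\begin{theorem}[Random hidden-symmetric functions]\label{thm:random}
Let $n=2k$, and choose $S\subseteq[n]$ and then $\phi$ uniformly at random.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item An algorithm with $\tO(k^{1/4})$ membership queries decides whether
$f$ is a $k$-junta with probability at least $2/3$.
\item For every fixed $\eta>0$, every adaptive algorithm with at most
$k^{1/4-\eta}$ queries is correct with probability at most $1/2+o(1)$.
\end{enumerate}
With probability $1-o(1)$, $f$ is a $k$-junta or is $1/8$-far from all
$k$-juntas under the uniform distribution. So (ii) also applies to testers.
\end{theorem}

The upper bound uses only one property of a random profile.

\begin{definition}
A hidden-symmetric $f$ is \emph{$(p,\gamma)$-aperiodic} if
$\Pr_{z\sim\Bin(s,1/2)}[\phi(z)\ne\rho(z)]\ge\gamma$ for every
$\rho:\Z\to\{0,1\}$ that has a period at most $p$.
\end{definition}

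\begin{theorem}[Testing aperiodic functions]\label{thm:upper}
Given an integer $1\le p\le\sqrt k$ and $\gamma,\epsilon\in(0,1/2]$, there
is an adaptive algorithm with the following guarantees for every
hidden-symmetric $f$ and every $\D$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item With probability at least $0.9$, it accepts if $f$ is a $k$-junta
and rejects if $f$ is $\epsilon$-far. It always makes at most
$O(1/\epsilon)+k(\gamma^{-1}\log k)^{O(1)}$ queries.
\item If $f$ is $(p,\gamma)$-aperiodic, then with probability at least
$0.9$ it draws no sample and correctly decides whether $s\le k$ within
\[
 \Bigl(\frac{k}{p^2}+\frac{k^{3/4}}{p}\Bigr)(\gamma^{-1}\log k)^{O(1)}
 \quad\text{queries.}
\]
\end{enumerate}
\end{theorem}

Perfect completeness on all $k$-juntas, which Zhang's tester has, cannot
be kept. Any $k+1$ points are separated by $k$ coordinates~\cite{bondy},
so their labels are always consistent with some $k$-junta.

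\begin{theorem}[Lower bounds for each period]\label{thm:lower}
Let $n\ge2k$ and $1\le p\le\sqrt k/100$. Under the uniform distribution
and with $\epsilon=1/8$, a tester that is correct with probability $2/3$
on all $(p,1/4)$-aperiodic hidden-symmetric functions needs
$\widetilde\Omega(k/p^2)$ queries. It also needs $k^{1/4-o(1)}$ queries.
\end{theorem}

The exponent $1/4$ comes from the following statement about decision
trees. Its own exponent is optimal, because one can try the $O(\sqrt N)$
likely values of the Hamming weight.

\begin{theorem}[Majority from equality tests]\label{thm:equality}
Fix $c\ge0$ and $\eta>0$, and let $y\in\{0,1\}^N$ be uniform. Suppose a
randomized decision tree asks at most $N^{1/2-\eta}$ questions
``is $v\cdot y=b$?'', with $v\in\Z^N$ and $\|v\|_\infty\le N^c$. Then it
decides whether $\sum_iy_i>N/2$ with probability at most $1/2+o(1)$.
\end{theorem}

\begin{table}[tb]
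\centering
\caption{Adaptive query bounds. The last three rows are proved here and
allow two-sided error. Lower bounds are for constant $\epsilon$ and the
uniform distribution; upper bounds hold for arbitrary $\D$.}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Inputs & Upper bound & Lower bound\\
\midrule
All functions & $O((k/\epsilon)\log(k/\epsilon))$ \cite{bshouty}
 & $\Omega(k\log k)$ \cite{saglam}\\
Hidden symmetric & $O(k\log^2k/\epsilon)$ \cite{zhang}
 & $\Omega(k\log k)$ \cite{saglam}\\
$(p,\frac14)$-aperiodic, $p\le k^{1/4}$ & $\tO(k/p^2)$
 & $\widetilde\Omega(k/p^2)$\\
$(p,\frac14)$-aperiodic, $k^{1/4}\le p\le\frac{\sqrt k}{100}$
 & $\tO(k^{3/4}/p)$ & $\widetilde\Omega(k/p^2)+k^{1/4-o(1)}$\\
Random $S\subseteq[2k]$ and $\phi$ & $\tO(k^{1/4})$ & $k^{1/4-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Further Related Work}
Majewski and Pippenger~\cite{mp} call hidden-symmetric functions
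quasi-symmetric and test the promise itself. Kolountzakis, Markakis, and
Mehta~\cite{kmm} learn them from random examples. Several works fix the
profile in advance. For OR, computing $s$ is exact counting in group
testing~\cite{defectives}. Ron and Servedio~\cite{rs} test signed
majorities with polylogarithmically many queries. Belovs~\cite{belovs}
learns $S$ with $O(k^{1/4})$ quantum queries for the majority and
exact-half profiles; that exponent has a different origin from ours. We
know of no earlier $o(k)$ bound for an unknown profile.

Our alignment step is a relative of the Shift Finding problem of
Braverman, Krauthgamer, Krishnan, and Sapir~\cite{bkks}, where the
unshifted string is known. As they do, we read one residue class and then
eliminate the surviving shifts by witnesses. The underlying ideas are
Shanks's baby and giant steps~\cite{shanks} and Vishkin's
duels~\cite{vishkin}. The entropy argument in Lemma~\ref{lem:split} comes
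from random walks on groups~\cite{kv}.

The lower bound starts with the simulation used for generic discrete
logarithms~\cite{shoup}, and counts patterns of successful tests as in
Yun~\cite{yun}. It also uses prime fingerprints~\cite{kr}, Fourier
estimates in the style of Hal\'asz~\cite{halasz}, and the removal of
subcodes with small support, as in code sparsification~\cite{kps}.

\subsection{Technical Overview}
Call the number of relevant variables in a block its weight. Two random
blocks of equal size differ in weight by about $\sqrt k$ at most.
Exchanging one for the other shifts the profile by this difference. If we
can find such shifts exactly, then logarithmically many comparisons
compute $s$. Baby and giant steps suggest that a shift of size $\sqrt k$
should cost $k^{1/4}$ queries.

There are two obstacles. First, reading the profile at chosen offsets
requires a \emph{ruler}: blocks of every known weight up to about
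$\sqrt k$. We build it from a ruler of length about $k^{1/4}$, after
locating a short piece of the profile that has no small period. Second,
distance from periodic sequences does not imply that a shift changes many
values; majority is an example. Lemma~\ref{lem:split} shows that every set
of candidate shifts can nevertheless be split by some query.

For the lower bound, a random profile reveals only which queries have
equal weight, so $q$ queries amount to fewer than $q^2$ equality tests.
The difficulty is that failed tests also carry information, and
conditioning on them destroys the structure of the posterior. We explain
most failures by residues modulo a random prime and repeat this on the
remaining tests. After a constant number of rounds only residues and
individual bits are known, and Fourier analysis applies.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects tools. Sections~\ref{sec:tester}
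and~\ref{sec:sub} describe the tester and its subroutines, and
Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper}.
Section~\ref{sec:lower} proves the remaining theorems.

\section{Preliminaries}\label{sec:prelim}
We write $a^{(B)}$ for the string obtained from $a$ by flipping the bits
in $B$. Let $e(t)=\exp(2\pi it)$, let $\|t\|$ be the distance from $t$ to
$\Z$, and put $\|\xi\|^2=\sum_i\|\xi_i\|^2$. For a uniform Boolean vector
$y$,
\begin{equation}\label{eq:cos}
 |\E\,e(\xi\cdot y)|=\prod_i|\cos\pi\xi_i|\le e^{-4\|\xi\|^2}.
\end{equation}
Besides standard inequalities~\cite{blm}, we use three known results.
\begin{description}[itemsep=2pt]
\item[Literal check {\cite[Lemmas 8 and 11]{zhang}}.] Let $f$ be hidden
symmetric and $f(a)\ne f(a^{(B)})$. The procedure \textsc{IsLiteral} makes
$O(\log k)$ queries, always passes if $|B\cap S|=1$, and otherwise passes
with probability at most $1/(28k)$.
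\item[Fine--Wilf~\cite{fw}.] Two sequences on $\Z$ with periods $a$ and
$b$ that agree on $a+b$ consecutive places are equal.
\item[Base packing~\cite{edmonds}.] Suppose that, for every $r$, each
$r$-dimensional subspace of a linear code has support of size at least
$Dr$. Then the code has $D$ disjoint information sets, that is, coordinate
sets onto which it projects bijectively.
\end{description}

\begin{lemma}[Random profiles]\label{lem:random}
Let $p\le\sqrt k/100$ and $m\ge100(p+\ln k)$, and let $\phi$ be a
uniformly random $m$-periodic sequence. With probability $1-o(1)$, the
following holds for all $s\in[k/2,3k/2]$. A function with profile
$\phi|_{\{0,\ldots,s\}}$ is $(p,1/4)$-aperiodic, and if $s>k$ it is
uniformly $1/8$-far from every $k$-junta. For $m>2k$ this covers uniformly
random profiles.
\end{lemma}
\begin{proof}
The laws $\Bin(s,1/2)$ and $\Bin(s-1,1/2)$ are unimodal with atoms at most
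$\sqrt{2/k}$. So they give each class modulo $m$ mass at most
$\mu=1/m+\sqrt{2/k}$. By Hoeffding's inequality, a fixed $\rho$ is within
$1/4$ of $\phi$ with probability at most $e^{-1/(8\mu)}$. Fewer than
$2^{p+1}$ sequences $\rho$ have a period at most $p$.

Each variable of $S$ has influence
$\Pr_{z\sim\Bin(s-1,1/2)}[\phi(z)\ne\phi(z+1)]$, whose mean is $1/2$. By
the bounded differences inequality, it is below $1/4$ with probability at
most $e^{-1/(32\mu)}$. Both failure bounds are $o(1/k)$, so we may sum
over $s$. A junta that omits a variable of influence at least $1/4$ is at
distance at least $1/8$.
\end{proof}

\section{A tester for hidden-symmetric juntas}\label{sec:tester}
\subsection{Problem Statement}
Let $K$ be the power of two in $[k^3,2k^3)$, and set
\[
 \lambda=\lceil\gamma^{-1}\ln k\rceil,\qquad
 R=\lceil\lambda^4\sqrt k\rceil,\qquad
 \sigma=\lceil\lambda^4k^{1/4}\rceil.
\]
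Until Section~\ref{sec:lower}, $\tO$ hides powers of $\lambda$.

Give each coordinate an independent uniform label in $[0,1)$. For
$A\subseteq[0,1)$, let $f(A)$ be the value of $f$ on the indicator of the
coordinates labelled in $A$. The \emph{weight} $w(A)$ is the number of
labels of $S$ in $A$, so $f(A)=\phi(w(A))$. Cut $[0,1)$ into $K$ equal
\emph{cells}, and call a set \emph{empty} if its weight is zero. The task
is to compare $w([0,1))$ with $k$.

The main case is $k/1000\le s\le1000k$. There, with probability $1-o(1)$,
the labelling is \emph{regular}:
\begin{enumerate}[label=(R\arabic*),itemsep=1pt]
\item any two labels of $S$ are more than $1/K$ apart;
\item every interval $J$ satisfies
$\bigl|w(J)-s|J|\bigr|\le\lambda\sqrt{s|J|}+\lambda^2$.
\end{enumerate}
Property (R1) is a union bound. For (R2), apply Bernstein's inequality to
the at most $K^2$ intervals made of cells. By (R1), rounding an interval
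to cells changes its weight by at most two.

Let $Z$ be the set of integers within $\lambda\sqrt k$ of $s/2$. In the
main case, $\Bin(s,1/2)$ has mass at most $\gamma/2$ outside $Z$ and atoms
at most $32/\sqrt k$. So for a $(p,\gamma)$-aperiodic input,
\begin{equation}\label{eq:core}
 \text{every sequence with a period at most $p$ differs from $\phi$ on
 at least $g:=\sqrt k/\lambda$ points of $Z$.}
\end{equation}

\subsection{The Algorithm}
Let $\alpha(r)$ be the least integer power of two that is at least
$2000r/k$. For $\lambda^3\le r\le R$, (R2) puts the weight of
$[0,\alpha(r))$ between $r$ and $O(r)$. An \emph{$r$-ruler} consists of
this weight together with subsets $E_0,\ldots,E_r\subseteq[0,\alpha(r))$
satisfying $w(E_j)=j$. For any $A$ disjoint from $[0,\alpha(r))$, a ruler
gives access to
\[
 \phi(w(A)+j)=f(A\cup E_j),\qquad 0\le j\le r.
\]

\begin{algorithm}[H]
\caption{Testing a hidden-symmetric function}\label{alg:main}
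\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Query $\lceil10/\gamma\rceil$ uniform strings. If their values
agree, also query $\lceil10/\epsilon\rceil$ samples from $\D$. Accept if
only one value has been seen.
\item By binary search over cells between two strings of different value,
find $a$ and a set $B$ of coordinates in one cell with
$f(a)\ne f(a^{(B)})$. Reject unless \textsc{IsLiteral} passes.
\item Reject if one of the first $\lfloor K/(100k)\rfloor$ cells is
nonempty. Accept if the first $\lceil5K/k\rceil$ cells are all empty
(Lemma~\ref{lem:empty}).
\item If $\lambda>k^{1/100}$ or $p<\lambda^3$, go to step 7.
\item Build an $R$-ruler, by listing nonempty cells if $p<2\sigma$ and by
Lemma~\ref{lem:ruler} otherwise.
\item Compute $s$ by Lemma~\ref{lem:count}. Accept if $s\le k$, and
otherwise reject.
\item List up to $k+1$ nonempty cells. Accept if there are at most $k$,
and otherwise reject.
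\end{enumerate}
Steps 5 and 6 have fixed query budgets. If either cannot be completed
within its budget, it \emph{gives up} and the algorithm goes to step 7.
\end{algorithm}

\section{Subroutines for weighing blocks}\label{sec:sub}
\subsection{Subroutine for testing emptiness}
\begin{lemma}\label{lem:empty}
Suppose the set $B$ of step 2 satisfies $|B\cap S|=1$. Then $O(\log k)$
queries decide whether a union of cells is empty, with error at most
$k^{-10}$.
\end{lemma}
\begin{proof}
A union containing the cell of $B$ is nonempty. Otherwise, choose a
uniform subset $V$ of its coordinates and check that
\[
 f(a^{(V)})=f(a),\qquad f(a^{(V\cup B)})=f(a^{(B)}).
\]
An empty union always passes. In general, the two strings have consecutive
weights $z,z+1$ on $S$, in an order independent of $V$. So the check
passes exactly when $(\phi(z),\phi(z+1))$ equals a fixed pair of unequal
bits. This cannot hold for two consecutive values of $z$. If the union
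contains $i\in S$, toggling $i$ in $V$ changes $z$ by one, and the check
passes with probability at most $1/2$. Repeat it $\lceil10\log_2k\rceil$
times.
\end{proof}

Binary search therefore lists the nonempty cells from left to right, at
$O(\log^2k)$ queries each. By (R1), listing builds an $r$-ruler with
$\tO(r)$ queries.

For the rest of this section we assume the main case, a regular labelling,
correct emptiness tests, $\lambda\le k^{1/100}$, and $p\ge\lambda^3$.

\subsection{Subroutine for weighing by comparisons}
Fix a ruler and a set $A$ disjoint from its interval. A dyadic interval
made of cells is \emph{inner} if it lies in $A$. It is \emph{outer} if it
avoids both $A$ and the ruler's interval. A \emph{comparison} of an inner
$J$ with an outer $J'$ of the same length $\ell$ determines
\[
 w(A')-w(A)=w(J')-w(J),\qquad\text{where }A'=(A\setminus J)\cup J'.
\]
By (R2), this difference has absolute value at most
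\begin{equation}\label{eq:diff}
 2\lambda\sqrt{s\ell}+2\lambda^2.
\end{equation}

\begin{lemma}\label{lem:weigh}
Suppose there are an inner and an outer interval of length $\ell$. Then
any $h$ inner or outer intervals of length at most $\ell$ can be weighed
with two emptiness tests and $h+O(\log k)$ comparisons. The comparisons
have length at most $\ell$ and can be fixed in advance.
\end{lemma}
\begin{proof}
Let $J_t$ and $J'_t$ be the first $2^t$ cells of the two given intervals.
Emptiness tests give $w(J_0)$ and $w(J'_0)$. Once $w(J_t)$ and $w(J'_t)$
are known, one comparison weighs any inner or outer interval of $2^t$
cells. In particular we can weigh the second halves of $J_{t+1}$ and
$J'_{t+1}$, and the claim follows by induction.
\end{proof}

\subsection{Subroutine for building a long ruler}
\begin{lemma}\label{lem:ruler}
Let $p\ge2\sigma$. A procedure with $\tO(k^{1/4})$ queries either builds
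an $R$-ruler or gives up. If $f$ is $(p,\gamma)$-aperiodic, the
probability that the labelling is regular and the procedure gives up is at
most $0.01$.
\end{lemma}
\begin{proof}
Build a $6\sigma$-ruler by listing, and put $z(A)=w(A)+\sigma$. The
\emph{word at $A$} is the restriction of $\phi$ to $[z(A),z(A)+4\sigma]$,
which we can read with $O(\sigma)$ queries. Call $z$ a \emph{break} if no
sequence with a period at most $2\sigma$ agrees with $\phi$ on
$[z,z+4\sigma]$.

\emph{A break suffices.} Suppose $z(A)$ is a break and
$[\frac14,\frac12)\subseteq A\subseteq[\frac18,\frac78)$. If
$|w(A')-w(A)|\le\sigma$, read $\phi$ on $[w(A'),w(A')+6\sigma]$. The word
at $A$ occurs there at offset $z(A)-w(A')\in[0,2\sigma]$. A second
occurrence would give the word a period at most $2\sigma$, so the offset
is determined. For $\ell\le\alpha(R)$, the bound \eqref{eq:diff} is
$O(\lambda^3k^{1/4})$ and hence at most $\sigma$. Comparisons of these
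lengths therefore cost $O(\sigma)$ queries each.

Use Lemma~\ref{lem:weigh} to weigh both halves of $[\beta,2\beta)$, for
each power of two $\beta$ with $\alpha(6\sigma)\le\beta<\alpha(R)$. Each
of these $O(\log k)$ intervals is at most half as long as the prefix of
$[0,1)$ before it. By (R2), it weighs no more than that prefix.
Inductively, every weight up to that of the current prefix is attained by
a known subset. This gives an $R$-ruler.

\emph{Triples that expose a break.} If $z$ is not a break, Fine--Wilf
gives a unique sequence $\rho_z$ with a period at most $2\sigma$ that
agrees with $\phi$ on $[z,z+4\sigma]$. It also gives $\rho_z=\rho_{z+1}$
when neither $z$ nor $z+1$ is a break. For each break $z$, let $\rho_z$ be
a new symbol. Define
\[
 \Delta(c)=\#\{z:\ z,z+c\in Z,\ \rho_z\ne\rho_{z+c}\}.
\]
This function is subadditive on $c\ge0$. By \eqref{eq:core}, each $z\in Z$
has $\rho_z\ne\rho_{z'}$ for at least $g$ points $z'\in Z$. Hence
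$\Delta(c)\ge g/2$ for some $c<|Z|$. Splitting this $c$ into five nearly
equal parts shows that the least $b\ge1$ with $\Delta(b)\ge g/10$ is at
most $|Z|/4$.

Call $(c,z,z')\in\{0,\ldots,b\}\times Z\times Z$ \emph{good} if $z$ is a
break, or if $\rho_z\ne\rho_{z+c}$ and $\rho_{z'}=\rho_{z'+c}$. If $b=1$,
then $Z$ contains at least $g/20$ breaks. If $b>1$, then
$\Delta(c)\le g/5$ for all $c\le b$. Since
$\Delta(c)+\Delta(b-c)\ge g/10$, at least half of these $c$ also have
$\Delta(c)\ge g/20$. Each such $c$ admits at least $g/20$ choices of $z$
and at least $|Z|/2$ choices of $z'$. In both cases the good triples have
density at least $g/(80|Z|)=\Omega(\lambda^{-2})$.

\emph{Sampling a good triple.} Let $A_x=[\frac14,\frac14+x)$ and
$B_y=[\frac14-y,\frac14)$. In one trial, draw $x,x'$ uniformly from the
points within $\lambda^2/\sqrt k$ of $1/2$. Draw a uniform power of two
$\ell\in[1/K,1/8]$ and a uniform $y\in[0,\ell]$. The trial's triple is
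$(w(B_y),z(A_x),z(A_{x'}))$.

The labels of $S$ and the point $1/4$ cut the circle $\mathbb R/\Z$ into
$s+1$ arcs. A prescribed triple occurs when the points $\frac14-y$,
$\frac14+x$, and $\frac14+x'$ fall in three arcs of prescribed ranks. An
arc of a given rank is shorter than $1/(1000s)$ with probability at most
$1/1000$. Goodness does not depend on the labels. So, by Markov's
inequality, with probability at least $0.994$ half of the good triples
involve no short arc.

By (R2), the range of $x$ covers the arcs needed for all $z\in Z$. Also,
some allowed $\ell=O((b+\lambda^2)/k)$ covers those needed for all
$c\le b$. Each good triple without a short arc is therefore drawn with
probability $\Omega\bigl(1/((b+\lambda^2)\lambda^4k\log k)\bigr)$. Summing
over them, a trial is good with probability $\lambda^{-O(1)}$.

\emph{Finding the break.} Read the words at $A_x$, $A_x\cup B_y$,
$A_{x'}$, and $A_{x'}\cup B_y$, and stop whenever a break is seen.
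Otherwise, with $z=z(A_x)$ and $c=w(B_y)$, the two words for $x$ determine
the pair
\[
 \bigl(\rho_z(z+\cdot),\ \rho_{z+c}(z+c+\cdot)\bigr).
\]
The \emph{type} of $x$ is this pair up to a common shift of both entries.
The second entry is the first shifted by $c$ exactly when
$\rho_z=\rho_{z+c}$, and this property depends only on the type. In a good
trial, $x$ and $x'$ thus have different types.

Whenever the types differ, bisect between $x$ and $x'$, keeping different
types at the ends. If no break appeared, we would reach $|x-x'|\le1/K$.
Then $|z(A_x)-z(A_{x'})|\le1$ by (R1), and the types would be equal. So
the bisection finds a break, at a set of the form required above. A trial
costs $O(\sigma\log k)$ queries, and $\lambda^{O(1)}$ trials include a
good one with probability $1-o(1)$.
\end{proof}

\subsection{Subroutine for locating the shifts}
\begin{lemma}[Splitting a set of shifts]\label{lem:split}
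Let $U\subseteq\{0,\ldots,d\}$ with $|U|\ge2$, and let the integer $t\ge1$
satisfy $t\ge100\ln(td+1)$. There is $a\in\{1,\ldots,d\}$ with the
following property. Suppose $F:\Z\to\{0,1\}$ differs from every
$a$-periodic sequence on at least $g'>0$ points of an integer interval
$Y$. Then, for some $j$ within $td$ of $Y$, each bit equals $F(j+u)$ for
at least a fraction
\[
 \beta=\frac{g'}{8t(|Y|+td)}
\]
of the elements $u\in U$.
\end{lemma}
\begin{proof}
Let $u_1,\ldots,u_t$ be independent and uniform in $U$. Put $X=\sum_iu_i$
and $X'=X-u_1$. Independence gives
$\sum_iI(u_i;X)\le H(X)\le\ln(td+1)$, so
\[
 \E_{u\in U}\,\mathrm{KL}(X'+u\,\|\,X)=I(u_1;X)\le1/100.
\]
By the inequalities of Markov and Pinsker, more than half of the $u\in U$
have $X'+u$ within total variation distance $1/8$ of $X$. Let $a$ be the
difference of two of them. Then $X'$ and $X'+a$ are within $1/4$, and so
are $X$ and $X+a$.

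Suppose no $j$ works, and let $Y^-=Y+\{-td,\ldots,0\}$. For $z\in Y^-$,
the variance of $F(z+X)$ given all but one summand is less than $\beta$.
The Efron--Stein inequality gives $\operatorname{Var}F(z+X)\le t\beta$. So
$F(z+X)$ differs from its more likely value $F^*(z)$ with probability at
most $2t\beta\le1/4$. By the choice of $a$, we get $F^*(z)=F^*(z+a)$
whenever $z,z+a\in Y^-$.

By averaging, some value $x$ of $X$ has $F(z+x)\ne F^*(z)$ for at most
$2t\beta|Y^-|=g'/4$ points $z\in Y^-$. Since $Y\subseteq Y^-+x$, this
contradicts the assumption on $F$.
\end{proof}

\begin{lemma}\label{lem:count}
Given an $R$-ruler, a procedure with $\tO(k/p^2+k^{3/4}/p)$ queries either
computes $s$ or gives up. If $f$ is $(p,\gamma)$-aperiodic, it gives up
with probability $o(1)$.
\end{lemma}
\begin{proof}
Take $A=[\frac12+\delta,1)$, where $\delta$ is $\lambda^3/\sqrt k$ rounded
to a multiple of $1/K$. The ruler gives access to $\Phi(j)=\phi(w(A)+j)$
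for $0\le j\le R$. By (R2), $s/2-w(A)=\Theta(\lambda^3\sqrt k)$. Hence
$Z'=Z-w(A)$ lies in $[0,R]$, at distance at least $\lambda^2\sqrt k$ from
both ends.

Let $\ell$ be the largest power of two not exceeding $p^2/(\lambda^3k)$.
Partition $[\alpha(R),1)$ into $O(1/\ell+\log k)$ inner and outer
intervals of length at most $\ell$. By Lemma~\ref{lem:weigh}, it suffices
to carry out $h=\tO(k/p^2)$ comparisons. The answer $u_i$ to comparison
$i$ satisfies $|u_i|\le p/2$, by \eqref{eq:diff}. The ruler also gives
access to $\Phi_i(j)=\phi(w(A)+u_i+j)$ for $0\le j\le R$.

For each $i$, start with all integers in $[-p/2,p/2]$ as candidates.
Delete a candidate $u$ only after observing $\Phi_i(j)\ne\Phi(j+u)$. The
true answer is never deleted, so a sole survivor is correct. Put
$T=\lceil\sqrt{R/h}\,\rceil$, and divide the candidates for each $i$ into
$T$ lists by their residue modulo $T$.

\emph{Reducing each list to one candidate.} In one round, choose a uniform
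class $r$ modulo $T$ and read $\Phi$ on that class. Consider each list $U$
with at least two elements, belonging to comparison $i$, say. Among the
$j$ for which $j+U$ lies in class $r$ and in $[p,R-p]$, choose one that
makes the bits $\Phi(j+u)$, $u\in U$, most balanced. Query $\Phi_i(j)$ and
delete the candidates that disagree. A round costs $O(R/T+hT)$ queries.

To measure progress, write $U=u_0+TU'$ with $U'\subseteq\{0,\ldots,d\}$
and $d=\lfloor p/T\rfloor$. Lemma~\ref{lem:split}, with $t=O(\log k)$,
gives a number $a\le d$ that depends only on $U'$. Let $g_r$ be the
Hamming distance of $y\mapsto\Phi(r+Ty)$ from the $a$-periodic sequences,
on the interval $\{y:r+Ty\in Z'\}$. One $a$-periodic sequence for each
class gives a sequence of period $Ta\le p$. So \eqref{eq:core} implies
$\sum_rg_r\ge g$.

The positions supplied by Lemma~\ref{lem:split} are within $(t+1)p$ of
$Z'$, so they lie in $[p,R-p]$. Whatever the answer to the query, the
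fraction of $U$ that is deleted is at least $Tg_r/(8t(|Z|+T+tp))$. Its
expectation over $r$ is at least
\[
 \frac{g}{8t(|Z|+T+tp)}\ge\lambda^{-O(1)}.
\]
After $\lambda^{O(1)}$ rounds, with probability $1-o(1)$, every list has
at most one element.

\emph{Duels.} Let $u<u'$ be survivors for the same $i$, and put
$a=u'-u\le p$. Draw a uniform integer $y\in[p,R-p]$, and a uniform $y'$ in
this interval with $y'\equiv y\pmod a$. By \eqref{eq:core},
$\Phi(y)\ne\Phi(y')$ with probability at least $g/R\ge\lambda^{-O(1)}$.
Repeat until this happens, and bisect along the progression to find $y''$
with $\Phi(y'')\ne\Phi(y''+a)$. The query $\Phi_i(y''-u)$ then deletes $u$
or $u'$. There are at most $hT$ duels, and $\tO(1)$ queries each suffice
for all of them with probability $1-o(1)$.

The total cost is $\tO(R/T+hT)=\tO(\sqrt{Rh}+h)$, as claimed.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:analysis}
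We now prove Theorem~\ref{thm:upper}.

\subsection{Correctness Analysis of the Algorithm}
If $f$ is $\epsilon$-far, each of its values has $\D$-probability at least
$\epsilon$. If it is $(p,\gamma)$-aperiodic, each value has uniform
probability at least $\gamma$. So step 1 wrongly accepts a far function,
or draws samples on an aperiodic one, with probability at most $2e^{-10}$.

Step 2 can reject a $k$-junta only if two labels of $S$ share a cell,
which has probability $o(1)$. It continues with $|B\cap S|\ne1$ with
probability $o(1)$. The algorithm makes $O(k\log k)$ emptiness tests, so
they are all correct with probability $1-o(1)$.

Step 3 rejects with probability at most $0.01$ when $s\le k$, and accepts
with probability at most $e^{-5}$ when $s>k$. It fails to stop with
probability at most $e^{-9}$ when $s>1000k$, and at most $0.006$ when
$s<k/1000$.

In the main case the labelling is regular with probability $1-o(1)$. Then
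steps 5 and 6 produce correct output or give up, whatever the profile, and
step 7 is correct by (R1). On an aperiodic input, steps 5 and 6 give up
with probability at most $0.01+o(1)$. The listed probabilities sum to less
than $0.1$.

\subsection{Query Complexity Analysis of the Algorithm}
Steps 1--3 cost $\tO(1)$ queries, plus $O(1/\epsilon)$ if samples are
drawn. Step 7 costs $O(k\log^2k)$. If step 4 leads there, then
$k=\tO(k/p^2)$, so this is within the bound in (ii). If $p<2\sigma$, step
5 costs $\tO(\sqrt k)=\tO(k/p^2)$. Otherwise it costs
$\tO(k^{1/4})=\tO(k^{3/4}/p)$, since $p\le\sqrt k$. Adding
Lemma~\ref{lem:count} gives both bounds.\qed

\section{Lower bounds}\label{sec:lower}
\subsection{Periodic profiles}\label{sec:periodic}
We first prove the $\widetilde\Omega(k/p^2)$ bound of
Theorem~\ref{thm:lower}. Let $m=100(p+\lceil\ln k\rceil)$ and
$N=\lfloor k/2\rfloor$. Fix an $m$-periodic $\phi$ satisfying
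Lemma~\ref{lem:random}. Given $y\in\{0,1\}^N$ and $0\le j\le N$, let $S$
be the support of $y$ together with $k-j$ further known coordinates. The
resulting function is $(p,1/4)$-aperiodic. It is a $k$-junta if
$|y|\le j$, and is $1/8$-far otherwise. Each query to it is answered by
one residue $v\cdot y\bmod m$.

Binary search over $j$ turns a $q$-query tester into an algorithm that
computes $|y|$ with probability $0.9$ from $q'=O(q\log^2k)$ residues. Take
$y$ uniform and fix the coins. The indicator of each of the at most
$m^{q'}$ leaves is an average of characters $e(a\cdot y/m)$, $a\in\Z^N$,
with coefficients of modulus one. By \eqref{eq:cos}, its correlation with
$e(|y|/(2m))$ is at most $e^{-N/m^2}$. Therefore
\[
 0.8\le\Bigl|\E\,e\Bigl(\frac{|y|-\text{output}}{2m}\Bigr)\Bigr|
 \le m^{q'}e^{-N/m^2},
\]
and $q'\ge(N/m^2-1)/\ln m$. This proves the bound, which is trivial when
$N/m^2\le2$.

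\subsection{Conditioning on residues}
We turn to Theorem~\ref{thm:equality}. From here on, $\tO$ hides powers of
$\log N$. Fix a constant $L\ge2$ with $(L-1)/(2L+1)\ge1/2-\eta$, and put
$P=N^{1/(2L+1)}$. For distinct primes $m_1,\ldots,m_\ell\in[P,2P]$ with
$0\le\ell\le L$, let
\[
 M_j=m_1\cdots m_j,\qquad D_j=\lceil16LM_j^2\ln N\rceil.
\]
A \emph{state} specifies the bits of $y$ outside a set $F$ of \emph{free}
coordinates, and the values of some residues $v\cdot y\bmod m_j$. Let
$C_j\subseteq\mathbb F_{m_j}^F$ be spanned by the restrictions to $F$ of
the vectors used modulo $m_j$. The state is \emph{clean} if, for all $j$
and $r$, every $r$-dimensional subspace of $C_j$ has support of size at
least $D_jr$.

\begin{lemma}\label{lem:clean}
Let $y$ be uniform among the strings consistent with a clean state.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $v\in\Z^N$ has $d\ge1$ nonzero free entries, then
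$\Pr[v\cdot y=b]\le3M_\ell/\sqrt d$ for every $b$.
\item Put $X_F=N^{-1/2}\sum_{i\in F}(2y_i-1)$. For each fixed real $\tau$,
$\E e^{i\tau X_F}=\cos(\tau/\sqrt N)^{|F|}+O(1/N)$, uniformly over states.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=\{\sum_jc_j/m_j:c_j\in C_j\}\subseteq(\mathbb R/\Z)^F$. We first
show that, for every $\xi$,
\begin{equation}\label{eq:smooth}
 \sum_{a\in G}e^{-\|a+\xi\|^2}\le1+1/N.
\end{equation}
Let $\|t\|_j$ be the distance from $t$ to $M_{j-1}^{-1}\Z$. Then
$\|t\|^2\ge L^{-1}\sum_{j\le\ell}\|t\|_j^2$, and $\|a_i+\xi_i\|_j$ does
not depend on $c_1,\ldots,c_{j-1}$. Fix $c_{j+1},\ldots,c_\ell$. The $m_j$
choices for the $i$th entry of $c_j$ give points that are pairwise at
least $1/M_j$ apart modulo $M_{j-1}^{-1}\Z$. So all but at most one of
them have $\|a_i+\xi_i\|_j\ge1/(2M_j)$. Hence there are words $c_j^*$,
each depending only on $\xi,c_{j+1},\ldots,c_\ell$, such that
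\[
 \|a+\xi\|^2\ge\sum_j\beta_j\,d_H(c_j,c_j^*),\qquad
 \beta_j=\frac1{4LM_j^2},
\]
where $d_H$ is Hamming distance. Base packing gives a family $\mathcal I$
of $D_j$ disjoint information sets of $C_j$. By convexity of the
exponential,
\[
 \sum_{c\in C_j}e^{-\beta_jd_H(c,c_j^*)}
 \le\frac1{D_j}\sum_{I\in\mathcal I}\sum_{c\in C_j}
      e^{-\beta_jD_jd_H(c|_I,c_j^*|_I)}
 \le(1+m_jN^{-4})^N\le1+2N^{-2}.
\]
Summing over $c_1$, then $c_2$, and so on proves \eqref{eq:smooth}.

Let $y^0$ be consistent with the state. On the free coordinates, the
indicator of consistency is $|G|^{-1}\sum_{a\in G}e(a\cdot(y-y^0))$. By
\eqref{eq:cos} and \eqref{eq:smooth} with $\xi=0$, its mean is
$(1\pm1/N)/|G|$. Writing $\E_0$ for the uniform expectation on
$\{0,1\}^F$, we obtain
\begin{equation}\label{eq:char}
 \E\,e(\xi\cdot y_F)=\frac1{1\pm1/N}\sum_{a\in G}
 e(-a\cdot y^0_F)\,\E_0\,e((a+\xi)\cdot y_F).
\end{equation}

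For (a), take $\xi=\theta v|_F$, and write $M=M_\ell$. Since $Ma_i$ is an
integer, $\|a_i+\theta v_i\|\ge\|M\theta v_i\|/M$. Apply this to three
quarters of the exponent in \eqref{eq:cos}, and apply \eqref{eq:smooth} to
the rest. Fourier inversion and convexity give
\[
 \Pr[v\cdot y=b]
 \le2\int_0^1e^{-3M^{-2}\sum_{i\in F}\|M\theta v_i\|^2}d\theta
 \le\frac2d\sum_{i\in F:\,v_i\ne0}\int_0^1
      e^{-3dM^{-2}\|M\theta v_i\|^2}d\theta
 \le\frac{3M}{\sqrt d}.
\]

For (b), let every entry of $\xi$ be $\tau/(\pi\sqrt N)$, so that
$\|\xi\|=O(1)$. Since $\|a+\xi\|^2\ge\|a\|^2/2-\|\xi\|^2$, the terms
$a\ne0$ of \eqref{eq:char} contribute $O(1/N)$. The term $a=0$ gives the
stated main term.
\end{proof}

\subsection{Removing the equality tests}
Consider deterministic trees with three operations: reading a bit, asking
for a residue, and testing an equation $v\cdot y=b$. A \emph{successful}
test also returns all bits in the support of $v$. A coordinate is free
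until its bit has been returned. All vectors satisfy $\|v\|_\infty\le N^c$,
and we may assume $|b|\le N^{c+1}$.

A \emph{level-$\ell$ tree} uses primes $m_1,\ldots,m_\ell$ as above. On
every path it makes at most
\[
 \tO(P^{2L})\text{ reads},\qquad
 \tO(P^{L-j})\text{ residue queries modulo }m_j,\qquad
 \tO(P^{L-1-\ell})\text{ tests}.
\]
After its coins are fixed, the tree of Theorem~\ref{thm:equality} has
level $0$. A level-$L$ tree makes no tests.

Any such tree can make its state clean whenever it wishes. While some
$r$-dimensional subspace of some $C_j$ has support smaller than $D_jr$,
read that support. This lowers $\dim C_j$ by at least $r$. Only residue
queries raise $\dim C_j$, each by at most one. So all the cleaning along a
path takes $\sum_jD_j\,\tO(P^{L-j})=\tO(P^{2L})$ reads.

\begin{lemma}\label{lem:level}
For $\ell<L$, every level-$\ell$ tree agrees with some level-$(\ell+1)$
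tree on a $1-o(1)$ fraction of inputs.
\end{lemma}
\begin{proof}
Let $Q=\tO(P^{L-1-\ell})$ bound the number of tests. Clean the state
before each test. If the test vector then has at most $P^{2\ell+2}$
nonzero free entries, read these bits instead of testing. This adds
$\tO(P^{L+\ell+1})\le\tO(P^{2L})$ reads. Call the remaining tests
\emph{wide}, and number them in order of execution.

We claim that, with probability $1-o(1)$, fewer than
$h=\lceil(Q/P)\ln^2N\rceil$ wide tests succeed. For a set
$J\subseteq[Q]$ of size $h$, consider a modified run. It answers ``no'' to
the wide tests outside $J$ without looking at $y$. It performs the tests
in $J$, and halts if one fails. If the first $h$ successes of the real run
have indices $J$, then all $h$ tests of the modified run succeed.

Before each test in $J$, the modified run has learned only bits and
residues. Indeed, an earlier success is implied by the bits that it
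returned. The state is clean, so Lemma~\ref{lem:clean}(a) bounds the
conditional probability of success by
$\kappa=3M_\ell/P^{\ell+1}=O(1/P)$. A union bound over $J$ gives
\[
 \Pr[\text{at least $h$ wide tests succeed}]
 \le\binom Qh\kappa^h\le\Bigl(\frac{eQ\kappa}{h}\Bigr)^h=o(1).
\]

Now choose $m_{\ell+1}$ uniformly among the unused primes in $[P,2P]$.
Precede each wide test by the query $v\cdot y\bmod m_{\ell+1}$. If the
result differs from $b$ modulo $m_{\ell+1}$, answer ``no'' without
testing. The simulated run is unchanged, so it is independent of the new
prime.

For a failed test, $v\cdot y-b$ is a nonzero integer of size $N^{O(1)}$,
and has $O(1)$ prime factors in $[P,2P]$. That test is therefore still
performed with probability $O(P^{-1}\log N)$. By Markov's inequality and
the claim, at most $2(Q/P)\ln^2N$ tests are performed, with probability
$1-o(1)$. Fix a prime for which this holds, and stop the tree if it would
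exceed this number. The new tree asks at most $Q$ residues modulo
$m_{\ell+1}$, so it has level $\ell+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equality}]
Apply Lemma~\ref{lem:level} $L$ times, and clean the state at each leaf.
The resulting tree makes no tests and reads $\tO(N/P)=o(N)$ bits. By
Lemma~\ref{lem:clean}(b) and L\'evy's continuity theorem, the conditional
law of $X_F$ tends to the standard normal law, uniformly over leaves.

Write $X=N^{-1/2}\sum_{i\le N}(2y_i-1)=X_F+Y$, where $Y$ is determined by
the leaf. For each fixed $\tau$,
\[
 e^{-\tau^2/2}+o(1)=\E e^{i\tau X}=e^{-\tau^2/2}\,\E e^{i\tau Y}+o(1).
\]
Thus $Y\to0$ in probability. Outside a set of leaves of probability
$o(1)$, the event $X>0$ has conditional probability $1/2+o(1)$.
\end{proof}

\subsection{Random profiles}
\begin{proof}[Proof of Theorem~\ref{thm:random}]
With probability $1-o(1)$ we have $k/2\le s\le3k/2$, and
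Lemma~\ref{lem:random} applies with $p=\lfloor\sqrt k/100\rfloor$. This
proves the last assertion. Part (i) follows from
Theorem~\ref{thm:upper}(ii), with the algorithm cut off at the stated
number of queries.

For (ii), let $y$ be the indicator of $S$, and put $N=2k$. Answer a query
$x$ by testing $(x-x')\cdot y=0$ for every earlier query $x'$. If a test
succeeds, repeat the earlier answer; otherwise toss a fair coin. This
simulates a uniformly random profile exactly. An algorithm with
$k^{1/4-\eta}$ queries thus gives a tree with at most $N^{1/2-2\eta}$
equality tests. Except with probability $o(1)$, $f$ is a $k$-junta exactly
when $|y|\le N/2$. Theorem~\ref{thm:equality} completes the proof.
\end{proof}

The random input is $(p,1/4)$-aperiodic with probability $1-o(1)$ for
every $p\le\sqrt k/100$, and uniform samples can be simulated by queries.
Adding irrelevant variables handles $n>2k$. Together with
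Section~\ref{sec:periodic}, this proves Theorem~\ref{thm:lower}.

\paragraph{The role of the unknown profile.}
The fourth root is entirely the cost of not knowing $\phi$. Suppose that
the profile in Theorem~\ref{thm:random} is the restriction of a random
string on $\{0,\ldots,2k\}$ that is given to the algorithm. With
probability $1-o(1)$, all its windows of length $\lceil3\log_2k\rceil$ are
distinct. List that many nonempty cells, and use them to read the window
at the union of all other cells. This determines $s$ with
$(\log k)^{O(1)}$ queries.

\section{Conclusions}
Under hidden symmetry, a two-sided tester need not find the relevant
variables that it counts. Constant distance from all periods up to
$k^{\Omega(1)}$ reduces the cost polynomially, and for a random unknown
profile the cost is $k^{1/4\pm o(1)}$.

For $(p,1/4)$-aperiodic inputs, our exponents match when $p\le k^{1/4}$
and when $k^{1/2-o(1)}\le p\le\sqrt k/100$. We have not determined the
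exponent between these ranges. We also do not know whether the loss
$k^{o(1)}$ in the fourth-root lower bound can be made polylogarithmic.

\end{document}
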